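# A Universal Sampling Sequence for Random Fields with Guaranteed Estimation Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot must sample a random field in a convex planar environment until the estimation error is below a tolerance everywhere. We construct one sequence of locations, determined by the environment alone, whose first $Cn$ terms achieve a maximum error no larger than that of the best $n$ locations. This holds simultaneously for every $n$, every noise level, and every continuous isotropic covariance that is valid in all dimensions, including all squared-exponential, Matérn and rational quadratic models. The constant $C$ depends only on the aspect ratio of the environment. We obtain an approximation algorithm for sample placement whose ratio is independent of the covariance, the noise and the tolerance. We also show that hexagonal grids have no such guarantee, and that no sequence has it for all isotropic covariances valid in a fixed dimension.

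## I. Introduction

Mapping soil nutrients or contamination requires measurements that are slow and costly. A planner wants the fewest measurements that give an accurate prediction at every point. The best locations depend on the covariance of the field, which is usually estimated in a pilot survey and is rarely known well.

We show that, up to a constant factor in the number of samples, the covariance is not needed to decide *where* to measure. It is needed only to decide *when to stop*. The comparison is with the optimal design for the true covariance, and the error tolerance is not relaxed.

Our method, HaltonCover, maps a Halton sequence into the environment so that points gather near the boundary and its corners. The analysis takes any predictor based on $n$ samples and builds a predictor on our points that is at least as accurate at every length scale.

*Related Work:* For the squared-exponential covariance, Suryan and Tokekar [2] gave a placement algorithm based on disk covers. Dutta, Wilde, Tokekar and Smith [1] disproved the necessary condition behind its analysis. They then showed that a hexagonal grid has ratio $3r_{\max}^2/r_{\min}^2+\epsilon$, assuming that correlations vanish beyond a distance $r_{\max}$. Here $r_{\min}$ is the radius within which one sample meets the tolerance. The ratio diverges as the tolerance approaches the best error attainable from one sample, and it is undefined below that level. Jakkala et al. [3] allow general kernels on finite candidate sets. Their logarithmic guarantee is relative to the best cover by single-sample neighborhoods, rather than the best design.

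In spatial statistics, regular grids have been compared with one another [4]. Minimax-distance designs are optimal in a weak-correlation limit [5]. Quasi-uniform designs attain optimal convergence rates for Matérn fields, with constants that depend on the model [6]. The closest result in spirit is the kernel-independent sampling density of Avron et al. [7]. It applies on an interval, oversamples by a logarithmic factor, and controls an integrated error up to a constant factor.

Our proofs borrow several ideas. The use of boundary curvature and inscribed parabolas comes from work on optimal polynomial meshes by Kroó [8] and by Dai and Prymak [9]. We also use norming-set duality [10], a matrix inequality of Vybíral [11], and a trace argument in the style of Landau [12].

*Contributions:* First, we prove that a single deterministic sequence is near-optimal for the whole class of covariances above (Theorem 1). Second, we obtain a constant-factor approximation algorithm for sample placement without truncating the covariance (Theorem 2). Two counterexamples explain the choice of design and of covariance class.

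## II. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the shape parameter $r$ of Section III.

### A. Weights and Gaussian Kernels

We identify real weights $w_i$ at distinct points $x_i\in\mathbb R^2$ with the measure $w=\sum_iw_i\delta_{x_i}$. Write $w(h)=\sum_iw_ih(x_i)$, $|w|^2=\sum_iw_i^2$ and $\|w\|_1=\sum_i|w_i|$. Define
$$k_t(z)=e^{-t^2|z|^2},\qquad K_tw=k_t*w,\qquad \langle v,w\rangle_t=v(K_tw),\qquad Q_t(w)=\langle w,w\rangle_t .$$
The noiseless error of the predictor $w$ at $x$ under the covariance $k_t$ is
$$E_t(x,w):=Q_t(\delta_x-w)=1-2K_tw(x)+Q_t(w).$$
Let $\hat w(\omega)=\sum_iw_ie^{\mathrm i\omega\cdot x_i}$, and let $\chi_t$ be the density of $N(0,2t^2I_2)$. Then $Q_t(w)=\int|\hat w|^2\chi_t$.

Small errors will be measured by $\Lambda(m,t):=m\log(1+m/t^2)$. For $K\ge1$,
$$K\Lambda(m,t)\le\Lambda(Km,t)\le K^2\Lambda(m,t),\qquad \Lambda(m,t)\le m^2/t^2. \tag{1}$$
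Let $\zeta\in\mathbb C^2$ be a random vector with density $\pi^{-2}e^{-|\zeta|^2}$. We use $\mathbb E|\zeta|^{2j}=(j+1)!\le(2j)^j$ and $\mathbb E|\zeta|^{2j}e^{|\zeta|^2/2}=2^{j+2}(j+1)!$, with $0^0=1$.

**Lemma 1 (Test Functions).** Let $t>0$.

(a) There are numbers $Q_{t,y}(w)\in[0,Q_t(w)]$, $y\in\mathbb R^2$, such that every real polynomial $p$ satisfies
$$w\big((pk_t)(\cdot-y)\big)^2\le4\,\mathbb E|p(\zeta/t)|^2\,Q_{t,y}(w).$$
Moreover, $\sum_{y\in Y}Q_{t,y}(w)\le CQ_t(w)$ whenever $Y$ is $(c/t)$-separated.

(b) If $|p(z)|\le3(1+C|z|)^m$ on $\mathbb C^2$, then $\mathbb E|p(\zeta/t)|^2\le C'e^{C'\Lambda(m,t)}$.

*Proof.* Let $d\lambda$ be $(2t^2/\pi)^2$ times Lebesgue measure on $\mathbb C^2$. Bargmann's formula [13] states that $h(x)=\int h(z)e^{2t^2x\cdot\bar z-2t^2|z|^2}d\lambda$ for entire $h$ of exponential type. Put
$$H(z)=e^{-2t^2|\operatorname{Im}z|^2}\Big|\sum_iw_ie^{-t^2(z-x_i)\cdot(z-x_i)}\Big|,$$
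where the dot product is bilinear. Applying the formula to exponentials and to $p$ gives
$$\int H^2d\lambda=Q_t(w),\qquad \big|w\big((pk_t)(\cdot-y)\big)\big|\le\int H(z)\,|p(z-y)|\,e^{-t^2|z-y|^2}d\lambda .$$
Part (a) follows from Cauchy–Schwarz, with $Q_{t,y}(w)=\int H^2e^{-t^2|z-y|^2}d\lambda$.

In (b), the expectation is at most $36\max_{s\ge0}(1+Cs/t)^{2m}e^{-s^2/2}$. The maximizer satisfies $s\le2Cm/t$, which gives the bound $36(1+2C^2m/t^2)^{2m}$. ∎

**Lemma 2 (Change of Scale).** Let $e_1,\dots,e_n$ be a $\langle\cdot,\cdot\rangle_s$-orthonormal basis of the weights on $n$ distinct points. Then
$$\sum_i|\hat e_i(\omega)|^2\le2n\,e^{|\omega|^2/2s^2},\qquad \sum_iQ_t(e_i)\le4n\quad(0<t\le s).$$
In particular, $Q_t(w)\le4nQ_s(w)$ for $t\le s$.

*Proof.* Vybíral [11] proved that $B\circ B\succeq\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ for every real $n\times n$ correlation matrix $B$, where $\circ$ is the entrywise product. Take $B$ to be the Gram matrix of $k_{s/2}$, and apply the inequality to the vector $(w_ie^{\mathrm i\omega\cdot x_i})_i$. This gives
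$$|\hat w(\omega)|^2\le n\int|\hat w(\xi)|^2\chi_{s/\sqrt2}(\xi-\omega)\,d\xi\le2n\,e^{|\omega|^2/2s^2}Q_s(w).$$
Maximizing over complex $w$ with $Q_s(w)=1$ proves the first claim. For $t\le s/2$, integrate it against $\chi_t$. For $s/2\le t\le s$, use $\chi_t\le4\chi_s$. ∎

**Lemma 3 (Polynomial Exactness).** Suppose $w$ is supported in the unit disk, $\|w\|_1\le3$, and $w$ annihilates all polynomials of degree at most $m$, where $m\geq 1$. Then $Q_t(w)\le Ce^{-c\Lambda(m,t)}$.

*Proof.* By Taylor's theorem, $|\hat w(\omega)|\le3\min\{1,|\omega|^m/m!\}\le3(3|\omega|/m)^j$ for $0\le j\le m$. Hence $Q_t(w)\le9(36jt^2/m^2)^j$. Take $j=\lfloor m^2/100t^2\rfloor$ if $m\le100t^2$, and $j=m$ otherwise. ∎

### B. Polynomials and the Halton Sequence

Suppose $p$ has degree at most $m$ in each variable and $|p|\le1$ on $[-1,1]^2$. Bernstein's ellipse bound in each variable, followed by the Schwarz lemma, gives
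$$|p(y+z)|\le(1+C|z|)^{2m},\qquad |p(y+z)-p(y)|\le Cm|z|e^{Cm|z|} \tag{2}$$
for $y\in[-\frac12,\frac12]^2$ and $z\in\mathbb C^2$.

The Halton point $h_i\in[0,1)^2$, $i\ge0$, is obtained by reflecting the base-2 and base-3 digits of $i$ about the radix point [14]. *Every open axis-parallel box in the unit square of area at least $24/N$ contains one of $h_0,\dots,h_{N-1}$* (see [15]). Indeed, such a box contains the product of a dyadic and a triadic interval of area at least $1/N$, and the Chinese remainder theorem applies.

## III. Problem Formulation

Let $D\subset\mathbb R^2$ be compact and convex with nonempty interior. After translation and scaling, $B(0,r)\subset D\subset B(0,1)$. Thus $1/r$ measures the aspect ratio of $D$ and is unrelated to its size.

The field is centered and Gaussian, with covariance
$$\phi(|x-y|)=\int_{[0,\infty)}k_t(x-y)\,d\nu(t) \tag{3}$$
for a finite positive measure $\nu$. By Schoenberg's theorem [16], these are exactly the continuous isotropic covariances that are valid in every dimension. The model of [1], [2] is the case where $\nu$ is a point mass.

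Measurements have independent Gaussian noise of variance $\sigma^2\ge0$. The estimation error at $x$ from the measurement set $S$ is
$$f_x(S)=\min_{w\text{ on }S}\Big\{\int E_t(x,w)\,d\nu(t)+\sigma^2|w|^2\Big\}. \tag{4}$$
We allow $S$ to repeat a location, in which case each measurement has its own weight.

**Problem 1 (Sample Placement).** Given $0<\Delta<\phi(0)$, minimize $|S|$ over $S\subset D$ subject to $f_x(S)\le\Delta$ for all $x\in D$.

We denote an optimal solution by $S^*$.

**Problem 2 (Universal Placement).** Given only $D$, find a sequence in $D$ that has a feasible initial segment of length at most $C|S^*|$ for every choice of $\phi$, $\sigma$ and $\Delta$.

## IV. Solution Approach

Section IV-A gives two counterexamples, and Section IV-B describes the algorithm. Sections IV-C and IV-D bound the error of our design from above and the error of any design from below. Section IV-E combines the two bounds.

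### A. Two Counterexamples

Hexagonal grids are not a constant-factor approximation, even for the squared-exponential covariance and the best choice of spacing.

**Example 1.** Let $D$ be a square, $\sigma=1$, and let the covariance be $t^{-2m-1}k_t$. Given $K$, we choose $m$ large, then $n$ large, and then $t$ small.

By the Kiefer–Wolfowitz theorem [17], some design measure has normalized least-squares variance at most $\binom{m+2}2$ for polynomials of degree at most $m$. Approximating it by $n$ points gives weights $w_x$ that reproduce these polynomials, with $|w_x|^2\le Cm^2/n$. Since $E_t(x,w_x)=O(t^{2m+2})$ uniformly in $x$, we have $|S^*|\le n$ for $\Delta=2Cm^2/n$.

Now let $x$ be a corner. A product of normalized Legendre kernels gives a polynomial $p$ of degree at most $m$ with $p(x)=1$ and $\int_Dp^2\le Cm^{-4}$. Let $S$ be the intersection of $D$ with any hexagonal lattice, with $|S|\le Kn$. Riemann sums give $\sum_Sp^2\le CKnm^{-4}$.

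Put $h=p\,k_t(\cdot-x)$. For all $w$ on $S$ we have $1=(\delta_x-w)(h)+w(h)$. Lemma 1 and Cauchy–Schwarz give
$$1\le f_x(S)\big(O(t)+CKnm^{-4}\big).$$
Hence $S$ is infeasible once $m^2/K$ is large. ∎

The next example shows that Problem 2 has no solution for the isotropic covariances valid in $\mathbb R^d$, however large the fixed dimension $d\ge2$ is.

**Example 2.** Let $\Omega(|z|)$ be the characteristic function of the uniform distribution on the unit sphere of $\mathbb R^d$. It is analytic and has a zero $z_0>0$. Given a finite set $U\subset D$, pick $x\in D\setminus U$ and put
$$\phi(s)=\prod_{u\in U}\Omega\big(z_0s/|x-u|\big).$$
This covariance is valid in $\mathbb R^d$, and $f_x(U)=\phi(0)$.

The function $\phi$ has finitely many zeros in $[0,2]$. So for distinct $x_1,x_2\in D$, only finitely many points of $D$ are uncorrelated with both. Choose $x_3\in D$ correlated with all of these points. By compactness, $\Delta:=\max_{y\in D}f_y(\{x_1,x_2,x_3\})<\phi(0)$. Three samples meet this tolerance, and $U$ does not. ∎

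### B. HaltonCover

Take $n_0=\lceil2\pi/r\rceil$ equally spaced unit vectors $e$. The *patches*
$$P=\{z\in D:\ z\cdot e\ge0,\ |z\cdot e^\perp|\le r/2\}$$
cover $D$. Up to a rigid motion and a scaling by $r$, each patch is the image of $[0,1]^2$ under
$$\Psi(s_1,s_2)=(s_1,\ s_2\,g(s_1)),$$
where $g$ is concave and $(2/r)$-Lipschitz, with $\frac12\le g\le1/r$. Thus $\Psi$ is bi-Lipschitz with constant $C$.

On $[0,1]$, define the measures $\mu_1=-g''+\delta_0+\delta_1$ and $\mu_2=\delta_0+\delta_1$. Both have mass at most $C$. For $l=1,2$, let
$$\rho_l(s)=\Big(\sup_{I\ni s}\frac{\mu_l(I)}{|I|}\Big)^{1/2},$$
where $I$ ranges over nondegenerate closed subintervals of $[0,1]$. Lemma 4 below shows that $\rho_l$ is integrable. Let $X_l$ be the quantile function of the probability density proportional to $\rho_l$, and set
$$\Phi_P(\theta)=\Psi\big(X_1(\theta_1),X_2(\theta_2)\big),\qquad U_N=\{\Phi_P(h_i):\ 0\le i<N,\ P\text{ a patch}\}.$$
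The sets $U_N$ are initial segments of one sequence, and $|U_N|\le n_0N$.

The stopping rule uses a finite test set. Let $q=\lceil10\sqrt n/r\rceil$, and form the tensor grid of the Chebyshev nodes $\cos\frac{(2i-1)\pi}{2q}$, $1\le i\le q$. Let $G_n\subset D$ be the part of this grid in $[-r/2,r/2]^2$. It is $(c/\sqrt n)$-separated, and $4n\le|G_n|\le Cn$.

> **Algorithm 1: HaltonCover**
>
> **Input:** environment $D$, covariance $\phi$, noise variance $\sigma^2$, tolerance $\Delta$.
>
> 1. Set $N\leftarrow1$.
> 2. While $\max_{y\in G_{n_0N}}f_y(U_N)>\Delta$, set $N\leftarrow2N$.
> 3. Return $U_{C_0n_0N}$, where $C_0$ is the constant of Theorem 1.

### C. An Upper Bound for the Sequence

We work in one patch $P$ and write $\Phi=\Phi_P$. The first lemma uses the Coifman–Rochberg argument [18].

**Lemma 4 (Distortion).** We have $1\le\int_0^1\rho_l\le C$. For intervals $I\subset J\subset[0,1]$,
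$$\int_I\rho_l\le C\sqrt{|I||J|}\,\inf_J\rho_l, \tag{5}$$
$$c\Big(\frac{|I|}{|J|}\Big)^2\le\frac{|X_l(I)|}{|X_l(J)|}\le C\frac{|I|}{|J|}. \tag{6}$$

*Proof.* The maximal function of a measure of mass $a$ exceeds $\lambda$ on a set of length at most $Ca/\lambda$. So its square root has integral at most $C\sqrt{a|I|}$ over $I$. Together with $\rho_l\ge1$, this gives the first claim.

Split $\mu_l$ into its restriction to the concentric triple $3J$ and the remainder. The first part has mass at most $3|J|\inf_J\rho_l^2$, so the preceding bound applies to it. An interval that meets both $J$ and the complement of $3J$ at most doubles in length when joined to $J$. Hence the maximal function of the remainder is at most $2\inf_J\rho_l^2$ on $J$. This proves (5).

By (5) and the trivial lower bounds, $\int_I\rho_l/\int_J\rho_l$ lies between $c|I|/|J|$ and $C\sqrt{|I|/|J|}$. Applying this to $X_l(I)\subset X_l(J)$ gives (6). ∎

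In particular, $\Phi$ is Lipschitz. A *cell of level $j\ge0$* is a closed dyadic square $R\subset[0,1]^2$ of side $2^{-j-j_*}$, where the constant $j_*$ is chosen so that $\operatorname{diam}\Phi(R)\le2^{-j}$. Let $\ell_1,\ell_2$ be the side lengths of the rectangle $(X_1\times X_2)(R)$, and put
$$\kappa_t(R)=\frac1{(1+t\ell_1)(1+t\ell_2)},\qquad \varepsilon_j=\frac{4^j}N .$$

**Lemma 5 (Local Averages).** Let $R$ be a cell of level $j$ with $\varepsilon_j\le c$. There are probability weights $v_R$ on $U_N\cap\Phi(R)$, each at most $C\varepsilon_j$, such that for $t>0$, $z\in P$ and $x\in\Phi(R)$,
$$K_tv_R(z)\le C\big(\kappa_t(R)+\varepsilon_j\big),\qquad \kappa_t(R)\le C\big(K_tv_R(x)+\varepsilon_j\big),\qquad K_tv_R(x)\ge e^{-t^2/4^j}.$$

*Proof.* Choose $h$ with $\kappa_{1/h}(R)=C'\varepsilon_j$, for a large constant $C'$. Cut $(X_1\times X_2)(R)$ into $q_1q_2$ equal pieces, where $q_l=\lceil\ell_l/h\rceil$. Then $\frac14\le C'\varepsilon_jq_1q_2\le1$. By (6), the preimage of each piece has area at least $c4^{-j}/(q_1q_2)\ge24/N$. Select a Halton point in the interior of each preimage, and let $v_R$ be uniform on their images under $\Phi$.

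Work in the coordinates $(s_1,s_2)$, which distort distances by a bounded factor. A square of side $a\ge h$ has $v_R$-mass at most $\prod_l\min\{1,3a/\ell_l\}\le C\kappa_{1/a}(R)$. Summing the Gaussian over a tiling by squares of side $a=\max\{h,1/t\}$ gives the first bound.

If $t\le1/h$, at least a fraction $\kappa_t(R)$ of the pieces come within $1/t$ of $x$ in each coordinate. Their selected points lie within $C/t$ of $x$, which gives the second bound. If $t>1/h$, then $\kappa_t(R)\le C'\varepsilon_j$. The third bound follows from the diameter of $\Phi(R)$. ∎

Next we make a local average exact on polynomials, using a correction that is small at every scale.

**Lemma 6 (Polynomial Correction).** There is a constant $C_1$ with the following property. Let $m\ge1$ be an integer, and let $R$ be a cell of level $j$ with $2^j\ge C_1m$ and $\varepsilon_j\le c$. Let $x\in\Phi(R)$, let $v$ be probability weights on $\Phi(R)$, and put $\eta=m2^{-j}$. Then there are weights $d$ on $U_N\cap P$ such that $\delta_x-v-d$ annihilates the polynomials of degree at most $m$, and
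$$\|d\|_1\le C\eta,\qquad |d|^2\le C\varepsilon_j,\qquad \sup_P|K_td|\le C\eta\big(\kappa_t(R)+\varepsilon_j\big)\quad(t>0).$$

*Proof.* Write $x=\Phi(\xi)$. Put $\varpi(\theta)=(1+m|\theta-\xi|)^4$ and $\|p\|_*=\max|p\circ\Phi|/\varpi$. We first show that, for $\deg p\le m$,
$$|\nabla(p\circ\Phi)|\le Cm\|p\|_*\,\varpi\quad\text{almost everywhere}. \tag{7}$$

Fix $\theta$ and let $s_l=X_l(\theta_l)$. Outside a null set, $g'(s_1)$ exists, $\rho_l(s_l)$ is finite, and $X_l'(\theta_l)=(\int_0^1\rho_l)/\rho_l(s_l)$. For $|\tau|\le1$ and a small constant $\epsilon$, define
$$s_l(\tau)=s_l+\frac{\epsilon\tau}{\rho_l(s_l)}\pm\epsilon^2\tau^2,$$
with the plus sign exactly when $s_l\le\frac12$. Since $\rho_l(s)^{-2}\le\min\{s,1-s\}$, this point stays in $[0,1]$.

Let $I$ be the closed interval between $s_l$ and $s_l(\tau)$. We claim
$$\int_I\rho_l\le C|\tau|,\qquad \mu_l(I)\,|I|\le\tau^2/2. \tag{8}$$
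If $|I|\le2\epsilon|\tau|/\rho_l(s_l)$, use (5) with $J=I$, and $\mu_l(I)\le\rho_l(s_l)^2|I|$. Otherwise $|I|\le2\epsilon^2\tau^2$, and we use (5) with $J=[0,1]$, and $\mu_l(I)\le C$.

For $l=2$, let $z(\tau)=\Psi(s_1,s_2(\tau))$. For $l=1$, let
$$z(\tau)=\Big(s_1(\tau),\ s_2\big[g(s_1)+g'(s_1)(s_1(\tau)-s_1)-\tau^2/2\big]\Big).$$
By concavity and (8), the bracket lies between $g(s_1(\tau))-\tau^2/2$ and $g(s_1(\tau))$. So in this case $z(\tau)=\Psi(s_1(\tau),s_2')$ with $(1-\tau^2)s_2\le s_2'\le s_2$.

In both cases $z$ is a quadratic curve in $P$ with $z'(0)=\epsilon\,\partial_l\Phi(\theta)/\int_0^1\rho_l$. By (5) and (8), $|\Phi^{-1}(z(\tau))-\theta|\le C|\tau|$. Therefore
$$|p(z(\tau))|\le C\|p\|_*\varpi(\theta)(1+m|\tau|)^4 .$$
Multiply $p(z(\tau))$ by the even polynomial $\big(\sin(m'\arcsin\tau)/(m'\tau)\big)^4$, where $m'\in\{m,m+1\}$ is odd. The product has degree at most $6m$, is bounded by $C\|p\|_*\varpi(\theta)$ on $[-1,1]$, and has the same derivative at $0$. Bernstein's inequality bounds this derivative by the degree times the maximum, which proves (7).

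Let $i\le j$ be the least level with $2^i\ge C_1m$. Let $R'$ range over the cells of level $i$, and put $\varpi_{R'}=\min_{R'}\varpi$. For large $C_1$, (7) shows that $p\circ\Phi$ oscillates by at most $\frac12\|p\|_*\varpi_{R'}$ on $R'$. Thus $\|p\|_*\le2\max_{R'}|v_{R'}(p)|/\varpi_{R'}$. Also by (7), $|(\delta_x-v)(p)|\le C\eta\|p\|_*$. By the Hahn–Banach theorem, $\delta_x-v$ agrees on polynomials of degree at most $m$ with some
$$d=\sum_{R'}c_{R'}v_{R'},\qquad \sum_{R'}|c_{R'}|\,\varpi_{R'}\le C\eta .$$

Let $R''\supset R$ have level $i$. In each coordinate, apply the lower bound in (6) with $J$ the smallest interval containing the sides of $R'$ and $R''$. This gives $\kappa_t(R')\le C\varpi_{R'}\kappa_t(R'')\le C\varpi_{R'}\kappa_t(R)$. The three bounds now follow from Lemma 5. ∎

Our upper and lower bounds are both stated in terms of the following functions.

**Definition 1 (Envelope).** Let $A\ge1$. An *$(A,n)$-envelope* consists of numbers $\alpha\in[0,1]$ and $\gamma_0,\gamma_1,\ldots\ge0$ such that
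$$\gamma_j=0\ \text{ if }4^j>An,\qquad \sum_j4^j\gamma_j^2\le An\alpha^2 .$$
With $\beta=1+\alpha\sqrt n$ and $\Gamma(t)=\sum_j\gamma_je^{-t^2/4^j}$, its error function is
$$\mathcal E(t)=\max\Big\{A^{-1}e^{-A\Lambda(\beta,t)},\ \ 1+\tfrac12\alpha^2-\Gamma(t)\Big\}.$$

Here $\alpha^2$ is the noise amplification of a predictor and $\beta$ is its effective bandwidth. The first term of $\mathcal E$ describes the scales that the predictor resolves, and the second describes those that it does not.

**Lemma 7 (Upper Bound).** There is a constant $C_0=C_0(A,r)$ with the following property. For $N\ge C_0n$, every $(A,n)$-envelope and every $x\in D$, there are weights $u$ on $U_N$ such that
$$|u|^2\le\alpha^2,\qquad E_t(x,u)\le\mathcal E(t)\quad\text{for all }t>0 .$$

*Proof.* Constants in this proof may depend on $A$. Choose a patch containing $x$ and nested cells $R_j$ of level $j$ with $x\in\Phi(R_j)$. Write $v_j=v_{R_j}$, $a_j=K_tv_j(x)$ and $\kappa_j=\kappa_t(R_j)$. Every level used below has $4^j=O(n)$, so Lemmas 5 and 6 apply once $C_0$ is large.

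Lemma 5 gives $\sup_PK_tv_i\le C(a_i+\varepsilon_i)$. So for $i\le j$ we have $\langle v_i,v_j\rangle_t\le C(a_i+\varepsilon_i)$, and the Euclidean inner product of $v_i$ and $v_j$ is at most $C\varepsilon_i$. For $\lambda_j\ge0$ we also have $\sum_{i\le j}\lambda_i\lambda_j4^i\le2\sum_j\lambda_j^24^j$. Hence $v=\sum_j\lambda_jv_j$ satisfies
$$Q_t(v)\le C\|v\|_1K_tv(x)+C\sum_j\lambda_j^2\varepsilon_j,\qquad |v|^2\le C\sum_j\lambda_j^2\varepsilon_j. \tag{9}$$

Suppose first that $\alpha\sqrt n\le b_0$, for a small constant $b_0$. Take $u=\sum_j\gamma_jv_j$, so that $\|u\|_1\le Cb_0$ and $K_tu(x)\ge\Gamma(t)$. By (9), $|u|^2\le Cn\alpha^2/N$ and $E_t(x,u)\le1-\Gamma(t)+Cn\alpha^2/N$, which suffices. From now on $\alpha\sqrt n>b_0$, so $\beta^2\le Cn\alpha^2$.

*Step 1: averaging over levels.* We claim that for some constant $L$,
$$\langle v_i,v_j\rangle_t\le\tfrac34(a_i+a_j)+C\varepsilon_j\qquad(j-i\ge L). \tag{10}$$
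Let $\ell$ be the larger of the lengths $\ell_1,\ell_2$ of $R_j$, and let $\delta$ be a small constant.

Suppose $t\ell\le\delta$. Since $k_t$ is $t$-Lipschitz, $a_j\ge1-C\delta$ and
$$\langle v_i,v_j\rangle_t\le\min\{1,a_i+C\delta\}\le\tfrac12(1+a_i+C\delta).$$
This gives (10). If instead $t\ell>\delta$, then (6) gives $\kappa_i\le C\delta^{-1}2^{i-j}\kappa_j$. Lemma 5 then gives (10) for large $L$.

Let $\bar v=J^{-1}\sum_{j=j_0}^{j_0+J-1}v_j$. The pairs with $|i-j|<L$ contribute at most $C(L/J)K_t\bar v(x)+C\varepsilon_{j_0+J}$ to $Q_t(\bar v)$. So for a large constant $J$, independent of $j_0$,
$$Q_t(\bar v)\le\tfrac74K_t\bar v(x)+C\varepsilon_{j_0}. \tag{11}$$

*Step 2: the predictor.* We will choose large constants $K$, $M$ and $M'$, on which the constants $C$ do not depend. Let $m=\lceil M\beta\rceil$, and let $j_0$ be least with $2^{j_0}\ge M'm$. Put $\eta=m2^{-j_0}\le1/M'$ and $\varepsilon=\varepsilon_{j_0}+n\alpha^2/N$. Define
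$$v'=8\sum_{j\ge j_0}\gamma_jv_j,\qquad v=(1-\|v'\|_1)\bar v+v',\qquad u=v+d .$$
By Cauchy–Schwarz, $\|v'\|_1\le C\beta2^{-j_0}\le C\eta\le\frac12$. So $v$ is a probability measure on $\Phi(R_{j_0})$, and we take $d$ to be its correction from Lemma 6.

Let $a=K_tv(x)$. By (9), (11) and $\sup_PK_t\bar v\le C(a+\varepsilon)$,
$$Q_t(v)\le(\tfrac74+C\eta)a+C\varepsilon .$$
Since $\kappa_{j_0}\le\kappa_j$ for $j\ge j_0$, Lemmas 5 and 6 give $\sup_P|K_td|\le C\eta(a+\varepsilon)$. Therefore, for large $M'$,
$$E_t(x,u)=E_t(x,v)-2(\delta_x-v)(K_td)+d(K_td)\le1-\tfrac18a+C\varepsilon. \tag{12}$$
Also $|u|^2\le C\varepsilon$ and $\|\delta_x-u\|_1\le3$.

*Step 3: the scales $t\ge K\beta$.* By Lemma 5,
$$\tfrac18a\ge\tfrac1{16}e^{-t^2/4^{j_0}}+\sum_{j\ge j_0}\gamma_je^{-t^2/4^j}.$$
Since $\gamma_j\le C\beta2^{-j}$,
$$\sum_{j<j_0}\gamma_je^{-t^2/4^j}\le C\beta\,e^{-t^2/4^{j_0}}\sum_j2^{-j}e^{-3t^2/4^{j+1}}\le\frac{C\beta}t\,e^{-t^2/4^{j_0}}.$$
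For large $K$, it follows that $a/8\ge\Gamma(t)$.

*Step 4: the scales $t<K\beta$.* Lemma 3 and (1) give $E_t(x,u)\le Ce^{-cM\Lambda(\beta,t)}$. In this range,
$$\Lambda(\beta,t)\ge\beta\log(1+K^{-2}\beta^{-1})\ge\log(1+K^{-2}).$$
Choosing $M$ large therefore gives $E_t(x,u)\le A^{-1}e^{-A\Lambda(\beta,t)}$.

Finally, $\varepsilon\le C(MM')^2n\alpha^2/N$. For large $C_0$, the terms $C\varepsilon$ in (12) and in the bound on $|u|^2$ are at most $\alpha^2/2$. ∎

### D. A Lower Bound for Every Design

A lower bound must account for distant samples acting together, as in the counterexample of [1], and for tight clusters that measure derivatives. We replace the empty disks used in [1], [2] by polynomials that vanish at every sample.

**Lemma 8 (Peak Polynomials).** Let $S\subset D$ consist of $n$ distinct points. There is a set $Y\subset G_n$ with $|Y|\ge n$ such that each $y\in Y$ has a real polynomial $p_y$ with $p_y(0)=1$, $p_y=0$ on $S-y$, and
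$$|p_y(z)|\le3(1+C|z|)^{C\sqrt n},\qquad |1-p_y(z)|\le C\sqrt n\,|z|\,e^{C\sqrt n|z|}\qquad(z\in\mathbb C^2).$$

*Proof.* Identify the polynomials of degree less than $q$ in each variable with their values on the full Chebyshev grid, with the Euclidean norm. Let $\Pi$ be the orthogonal projection onto those that vanish on $S$. Since $\operatorname{tr}(I-\Pi)\le n$, at most $2n$ grid points have $\Pi_{yy}<\frac12$. Let $Y$ consist of the other points of $G_n$.

For $y\in Y$, divide column $y$ of $\Pi$ by $\Pi_{yy}$. The resulting polynomial equals $1$ at $y$, vanishes on $S$, and has norm at most $\sqrt2$. The Lagrange basis at the Chebyshev nodes satisfies Fejér's bound $\sum_iL_i^2\le2$ on $[-1,1]$, so the polynomial is bounded by $2\sqrt2$ on $[-1,1]^2$. Translate it and apply (2). ∎

**Lemma 9 (Lower Bound).** There is a constant $A=A(r)$ with the following property. Let $S$ and $Y$ be as in Lemma 8, and let $(w_y)_{y\in Y}$ be any weights on $S$. Then some $(A,n)$-envelope satisfies
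$$\operatorname*{avg}_{y\in Y}|w_y|^2\ge\alpha^2,\qquad \operatorname*{avg}_{y\in Y}E_t(y,w_y)\ge\mathcal E(t)\quad\text{for all }t>0 .$$

*Proof.* All averages are over $Y$. Put
$$T=\sqrt n,\qquad a(t)=\operatorname{avg}K_tw_y(y),\qquad W(t)=\operatorname{avg}Q_t(w_y),\qquad W_t=\inf_{s\ge t}W(s).$$
The average error is $\bar E(t)=1-2a(t)+W(t)\ge0$. The function $W_t$ is nondecreasing, and letting $s\to\infty$ gives $W_t\le\operatorname{avg}|w_y|^2$. Set $b=T\sqrt{W_{2T}}$.

For a scale $s$, we expand $w_y=\sum_ic_i(y)e_i$ in the basis of Lemma 2, so that $\operatorname{avg}\sum_ic_i(y)^2=W(s)$.

*Step 1: short length scales.* We show that, with $\vartheta(t)=e^{-c_1t^2/n}$ for a constant $c_1>0$,
$$|a(t)|\le C\vartheta(t)\sqrt{W_t}\qquad(t\ge T/2). \tag{13}$$
Let $\eta=CT/t$, with $C$ from Lemma 8, and let $j=\lfloor1/16\eta^2\rfloor$. Since $2j\eta|\zeta|\le2j^2\eta^2+|\zeta|^2/2$,
$$\mathbb E|1-p_y(\zeta/t)|^{2j}\le4(4j\eta^2)^je^{2j^2\eta^2}\le4e^{-j}\le C\vartheta(t)^2 .$$
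The functions $k_t$ and $(1-p_y)^jk_t$ agree on $S-y$. So Lemma 1(a) gives
$$\operatorname{avg}\,(K_te_i(y))^2\le C\vartheta(t)^2Q_t(e_i)/n .$$
For $s\ge t$, Cauchy–Schwarz and Lemma 2 now give $a(t)^2\le C\vartheta(t)^2W(s)$. This proves (13).

*Step 2: the average predictor.* Let $\bar w$ be the average of the measures $w_y$, each translated by $-y$. Then $a(t)=\bar w(k_t)$, and by convexity $\bar E(t)\ge Q_t(\delta_0-\bar w)$. Let $\psi=(n/\pi)k_T$, a probability density, and let $F=\bar w*\psi$. We claim
$$\|F\|_{L^2}\le Cb,\qquad |F(z)|\le Cb\,e^{-n|z|^2/4}\quad(|z|\ge24). \tag{14}$$

Take $s\ge2T$ and put $m_i=\operatorname{avg}c_i(y)\delta_{-y}$. Then $\hat F=\hat\psi\sum_i\hat e_i\hat m_i$, with $\hat\psi=e^{-|\omega|^2/4n}$. By Lemma 2,
$$|\hat F|^2\le2n\,e^{-|\omega|^2/4n}\sum_i|\hat m_i|^2,\qquad\text{so}\qquad \|F\|_{L^2}^2\le Cn^2\sum_iQ_T(m_i).$$
Since $Y$ is $(c/T)$-separated, the Gram matrix of $k_T$ on $Y$ has bounded row sums. Hence $\sum_iQ_T(m_i)\le CW(s)/n$, which proves the first bound.

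For the second bound, let $w$ be one of the translated measures. It is supported on $n$ points $x_i\in B(0,2)$. With $\lambda=2n|z|$ and $e=z/|z|$,
$$k_T(x-z)=\exp(-n|z|^2)\,\exp(\lambda\,e\cdot x)\,k_T(x).$$
Let $p$ be the Hermite interpolant of $s\mapsto\exp(\lambda s)$ at the nodes $e\cdot x_i\in[-2,2]$. Its Newton form gives
$$|p(s)|\le\exp(2\lambda)\sum_{j<n}\frac{\lambda^j(|s|+2)^j}{j!}\qquad(s\in\mathbb C).$$
For $j<n$, the random variable $(|\zeta|/T+2)^j$ has $L^2$ norm at most $4^j$. So $p(e\cdot\zeta/T)$ has $L^2$ norm at most $\exp(6\lambda)$, and Lemma 1(a) gives
$$|K_Tw(z)|\le2\exp(-n|z|^2+12n|z|)\,Q_T(w)^{1/2}.$$
By Lemma 2, $W(T)\le4nW_{2T}=4b^2$. Averaging over $y$ proves (14).

*Step 3: intermediate length scales.* Define the nonincreasing function $h(t)=\frac43\int|F|k_t$. For $t\le T/2$, let $s^{-2}=t^{-2}-T^{-2}$. Then $k_t=(s/t)^2k_s*\psi$ and $1\le(s/t)^2\le\frac43$. Hence
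$$|a(t)|\le h(t)\qquad(t\le T/2).$$
By (14),
$$h(0)\le Cb,\qquad h(t)\le Cb/t,\qquad \sum_{j\ge0}4^jh(2^j)^2\le Cb^2. \tag{15}$$
The last bound holds because the functions $2^jk_{2^j}$ have $L^2$ inner products at most $\pi2^{-|i-j|}$, so their Gram matrix is a bounded operator.

*Step 4: long length scales.* With $\beta_0=\min\{1+b,T\}$, we show that
$$\bar E(t)\ge c\,e^{-C\Lambda(\beta_0,t)}\qquad(t>0). \tag{16}$$
The measure $\delta_y-w_y$ takes the value $1$ on $(p_yk_t)(\cdot-y)$. So Lemma 1 gives
$$\bar E(t)\ge c\,e^{-C\Lambda(T,t)}. \tag{17}$$

Let $d=\lceil C_2(1+b)\rceil$, with $C_2$ a large constant, and let $c_2$ be a small constant. If $d>c_2T$, then (17) and (1) prove (16). Assume that $d\le c_2T$. For $t\ge T/2$, (17) gives $\bar E(t)\ge c$. For $d\le t\le T/2$, (15) gives $\bar E(t)\ge\frac12$.

For $t<d$, use the polynomial
$$p(z)=\prod_{l=1}^2\Big(\frac1d\sum_{j=0}^{d-1}\cos\big(2j\arcsin(z_l/24)\big)\Big).$$
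It has degree less than $2d$ in each variable, and $p(0)=1$. On $[-24,24]^2$ it is bounded by $1$ and has $L^2$ norm at most $C/d$. By (2), $|pk_t-1|\le Cd|z|e^{Cd|z|}$ on $\mathbb R^2$. Therefore
$$\int\psi\,pk_t\ge1-Cd/T\ge\tfrac34 .$$
Outside the square, (2) gives $|p(z)|\le e^{n|z|^2/8}$. Thus (14) gives
$$\Big|\int Fpk_t\Big|\le Cb/d+Cb/n\le\tfrac14 .$$
It follows that $\delta_0-\bar w$ takes a value at least $\frac12$ on $(pk_t)*\psi$, which is an average of translates of $pk_t$. Lemma 1 gives $Q_t(\delta_0-\bar w)\ge ce^{-C\Lambda(d,t)}$, and (16) follows from (1).

*Step 5: the envelope.* Define
$$\alpha=\sup_{t\ge2T}\min\{\sqrt{W_t},\ \vartheta(t)\}.$$
Then $\alpha\le1$ and $\alpha^2\le\operatorname{avg}|w_y|^2$. Taking $t=2T$ shows that $\min\{b,T\}\le C\alpha T$. Hence $\beta_0\le C\beta$, and (16) gives the first term of $\mathcal E$.

For $t\ge2T$, we have $\alpha\le\max\{\sqrt{W_t},\vartheta(t)\}$, because one function is nondecreasing and the other is decreasing. So $\alpha^2\le W_t+\alpha\vartheta(t)$. By (13),
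$$\bar E(t)\ge1+\tfrac12W_t-C\vartheta(t)\min\{\sqrt{W_t},\vartheta(t)\}\ge1+\tfrac12\alpha^2-C\alpha\vartheta(t).$$

For $T/2\le t\le2T$, (13) and $\bar E\ge0$ give $\bar E(t)\ge1-\min\{1,Cb/T\}\ge1-C\alpha$. For $t\le T/2$, we have $\bar E(t)\ge1-\min\{1,2h(t)\}$.

Set $\gamma_0=3\min\{1,2h(0)\}$ and $\gamma_j=3\min\{1,2h(2^{j-1})\}$ for $2\le2^j\le T$, and let the other $\gamma_j$ be zero. Since $\vartheta\ge c$ on $[0,2T]$, the bounds in the three ranges combine to give
$$\bar E(t)\ge1+\tfrac12\alpha^2-\sum_j\gamma_je^{-t^2/4^j}-C\alpha\vartheta(t)\qquad(t>0).$$
Absorb the last term by adding $C\alpha$ to $\gamma_j$ at the least $j\ge0$ with $4^j\ge n/c_1$. By (15),
$$\sum_j4^j\gamma_j^2\le C\min\{b,T\}^2+Cn\alpha^2\le Cn\alpha^2 .$$
This is the required envelope for a large constant $A$. ∎

### E. Approximation Guarantees

**Theorem 1.** There is an integer $C_0$, depending only on $r$, with the following property. For every $n\ge1$, every $N\ge C_0n$, every covariance (3), every $\sigma\ge0$, and every $S\subset D$ with $|S|\le n$,
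$$\max_{x\in D}f_x(U_N)\ \le\ \max_{y\in G_n}f_y(S)\ \le\ \max_{y\in D}f_y(S).$$
In particular, the sequence of Section IV-B solves Problem 2.

*Proof.* We may assume that $S$ consists of $n$ distinct points. Indeed, extra points never increase the error. Repeated points are useless when $\sigma=0$, and when $\sigma>0$ the error is continuous in the locations.

Take $Y$ from Lemma 8, and let $w_y$ attain the minimum in (4) at $y\in Y$. Lemma 9 supplies an envelope. For each $x\in D$, Lemma 7 then supplies weights $u$ on $U_N$ with
$$|u|^2\le\operatorname{avg}|w_y|^2,\qquad E_t(x,u)\le\operatorname{avg}E_t(y,w_y)\quad(t>0). \tag{18}$$
The second inequality extends to $t=0$ by continuity. Integrate it against $\nu$ and add $\sigma^2$ times the first. This gives $f_x(U_N)\le\operatorname{avg}f_y(S)$. ∎

**Theorem 2.** HaltonCover is a $2n_0^2C_0^2$-approximation algorithm for the sample placement problem. It uses $O(|S^*|^3)$ arithmetic operations, $O(|S^*|^2)$ evaluations of $\phi$, and $O(|S^*|)$ evaluations of the maps $\Phi_P$ and of the cosine.

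*Proof.* A feasible set exists because $\phi$ is continuous and $\Delta>0$. By Theorem 1 with $S=S^*$, the loop ends as soon as $N\ge C_0|S^*|$, if not earlier. So its final value satisfies $N<2C_0|S^*|$, and the output has at most $2n_0^2C_0^2|S^*|$ points.

Now apply Theorem 1 with $S=U_N$ and $n=n_0N$. The error of the output anywhere in $D$ is at most $\max_{y\in G_{n_0N}}f_y(U_N)\le\Delta$, so the output is feasible. Each iteration factors one matrix of order $O(N)$ and evaluates $O(N)$ errors, and these costs form a geometric series. ∎

Unlike the ratio $3r_{\max}^2/r_{\min}^2+\epsilon$ of [1], this ratio holds for every tolerance and stays bounded as the tolerance decreases. The ratio in [1] is explicit and does not depend on the aspect ratio, whereas our $C_0$ is large and has not been optimized.

*Remark (Unknown covariance).* The weights $u$ in (18) depend on the model only through $(w_y)$. So any linear prediction rule on $S$, including one fitted with wrong hyperparameters, is matched in maximum error by one rule on $U_N$ under all the models (3) simultaneously.

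*Remark (Obstacles).* Convexity was used only to cover $D$ by patches. Both theorems therefore hold for finite unions of convex bodies, such as polygons with holes, with constants that depend on the shape.

*Remark (Tours).* Any $n$ points of $D$ lie on a tour of length $O(\operatorname{diam}(D)\sqrt n)$ [19]. Suppose, as in [2], that the robot moves at unit speed and spends time $\tau>0$ on each measurement. Every feasible mission takes time at least $\tau|S^*|$. So a Christofides tour through the output of HaltonCover is within a factor
$$C\Big(1+\frac{\operatorname{diam}D}{\tau\sqrt{|S^*|}}\Big)$$
of the minimum mission time. This is a constant when a measurement takes at least as long as travelling the typical distance between samples. We do not obtain a ratio for travel length alone.

## V. Conclusions & Future Directions

In a convex planar environment, one sampling sequence is within a constant factor of optimal for every Gaussian scale mixture covariance, every noise level and every tolerance. A finite test decides when to stop and certifies the error throughout the environment. Hexagonal grids lack this guarantee, and no sequence has it for all isotropic covariances of a fixed dimension.

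Three questions remain. The first is how small the constant can be, and whether it must depend on the aspect ratio. The second is whether the result holds for convex bodies in higher dimensions. The third is whether a covariance-independent tour can be near-optimal when travel dominates the cost of the mission.
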